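\documentclass{svjour3}
\smartqed
\usepackage{amssymb,amsmath}
\newtheorem{them}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\it Proof}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}
\begin{document}

\title{Global Convergence of the Nonsmooth Steepest Descent Method Has No Borel Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which nonsmooth convex functions are minimized, from every starting point, by steepest descent with least-norm subgradients and exact line search. We prove that a subset of $[0,1]$ is the convergence set of an affine family of coercive convex polyhedral functions on $\R^{14}$ if and only if it is coanalytic. The same holds for strongly convex piecewise quadratic functions on any Hilbert space of dimension at least $14$. Hence no Borel condition on the coefficients is necessary and sufficient for global convergence. For rational polyhedral functions on $\R^{16}$, global convergence is $\Pi^1_1$-complete, and it remains undecidable when null sets of starting points are ignored. In the plane, by contrast, we give a finite criterion.
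\end{abstract}

\section{Introduction}
Cauchy's method \cite{Cau} minimizes a function along the ray of steepest descent and then repeats. It makes sense for nonsmooth functions once the gradient is replaced by a subgradient. Wei and He \cite{WH} studied this method in Hilbert spaces. They proved that its cluster points are stationary for prox-regular functions with a Lipschitzian proximal subdifferential, and that it minimizes G\^ateaux differentiable convex functions with bounded level sets in finite dimensions. For convex functions both assumptions exclude kinks, because a monotone operator is single-valued wherever it is Lipschitzian (compare \cite{B}). At a kink the method can jam. Demyanov and Malozemov \cite{DM}, Wolfe \cite{W}, and Hiriart-Urruty and Lemar\'echal \cite[p.~363]{HL} gave convex examples in which it converges to a nonoptimal point, and Asl and Overton \cite{AO} did so for inexact line searches. For smooth convex functions the values converge, although the iterates need not \cite{BP}.

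Many nonsmooth functions are nevertheless minimized by the method, so one would like a condition, weaker than differentiability, that describes exactly when it works. We show that no such condition of the usual kind exists. In an affine one-parameter family of convex polyhedral functions, the parameters for which the method converges from every starting point can form any coanalytic set, and no other set (Theorem~3.1). Strong convexity does not change this. Since coanalytic sets need not be Borel, no countable combination of finite tests on the coefficients characterizes global convergence.

The closest earlier results that we know concern other dynamics. Piecewise affine maps simulate Turing machines \cite{Mo,KCG}, and their stability and mortality are undecidable \cite{BBKPT}. Online gradient descent, in which the objective changes from step to step, can simulate computations \cite{CRW}. We borrow several devices from this area: storing counters and infinite words in real numbers \cite{Mo,KCG,SS}, guarding against arbitrary initial configurations by restarts, as is usual for immortality problems \cite{Ho,BBKPT}, and expressing well-foundedness by events that must recur infinitely often \cite{Ha}.

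A simulation along selected trajectories says nothing about global convergence, since the method might jam elsewhere. Our main step is therefore a convex function on which \emph{every} trajectory is known. Its gradients make acute angles with each other, except for designated pairs that are slightly obtuse. As a result, each trajectory either follows a prescribed recurrence or escapes at once.

Section 2 states the algorithm and the facts that we quote. Section 3 contains the construction, the description of convergence sets, two results for rational data, and the criterion in the plane. Section 4 lists what remains open.

\section{Preliminaries}
Throughout, $H$ is a real Hilbert space, $B(x,\delta)$ is an open ball, and $\N=\{0,1,\dots\}$. For a continuous convex function $f$, the proximal, limiting and convex subdifferentials coincide \cite{RW,WH} and are denoted by $\partial f$. We use the algorithm of \cite{WH} with the classical choice of subgradient, whose negative is the direction of steepest descent.

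\medskip
{\it {\bf Algorithm NSDM} Choose $x_0\in H$.

{\rm Step 1}: Put $n:=0$.

{\rm Step 2}: Let $v_n$ be the element of least norm in $\partial f(x_n)$. If $v_n=0$, stop. Otherwise put $x_{n+1}:=x_n-\tau_nv_n$, where $\tau_n$ is the least minimizer of $\tau\mapsto f(x_n-\tau v_n)$ on $[0,\infty)$.

{\rm Step 3}: Increase $n$ by one and repeat {\rm Step 2}.}

\medskip
The sequence $\{x_n\}$ is called a \emph{run}, and $x_{n+1}$ is the \emph{successor} of $x_n$. A run that stops is continued as a constant sequence. We shall also use an auxiliary function that is unbounded below. A run of such a function ends when the line search has no solution, and it is \emph{infinite} if this never happens. The differentiable case is settled by \cite[Theorem 3.4]{WH}.

\medskip
\noindent{\bf Theorem 2.1.} {\it If $f:\R^d\to\R$ is convex and G\^ateaux differentiable and has bounded level sets, then every run satisfies $f(x_n)\to\min f$.}

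\medskip
Let $f(x)=\max_{i}(\ip{a_i}{x}+\alpha_i)$ be polyhedral. We call the affine terms \emph{pieces} and denote them by their gradients. If $S(x)$ is the set of pieces active at $x$, then $\partial f(x)={\rm conv}\,S(x)$.

\begin{pro}\label{poly}
Let $f$ be convex and polyhedral.

{\rm (a)} Let $v\ne0$ be the least-norm element of $\partial f(x)$. A point $x'=x-\tau v$ with $\tau>0$ is the successor of $x$ if and only if $S(x')$ contains pieces $a,a'$ with $\ip{a}{v}>0\ge\ip{a'}{v}$.

{\rm (b)} If $f$ has bounded level sets, then every run converges.
\end{pro}
\pf The condition in (a) says that $\tau\mapsto f(x-\tau v)$ has a negative left derivative and a nonnegative right derivative at $\tau$. This characterizes the least minimizer, which is positive because the right derivative at $0$ is $-\|v\|^2$.

For (b), only finitely many directions $v$ occur. Let $\kappa$ be the least positive number of the form $\ip{a}{v}/\|v\|$. The piece $a$ in (a) gives $f(x_n)-f(x_{n+1})\ge\tau_n\ip{a}{v_n}\ge\kappa\|x_{n+1}-x_n\|$. So the run has finite length.\epf

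We quote four standard facts.
\begin{itemize}
\item[(F1)] A set defined by a first-order formula over the ordered field $\R$ is semialgebraic, hence Borel. For rational data, a quantifier-free description can be computed (Tarski--Seidenberg; see \cite{BCR}).
\item[(F2)] A subset of $[0,1]$ is \emph{analytic} if it is empty or a continuous image of $\N^\N$, and \emph{coanalytic} if its complement is analytic. Borel sets and their projections are analytic, and there are coanalytic sets that are not Borel \cite[Section 14]{K}.
\item[(F3)] There is a computable sequence of computable trees $\mathcal T_e$ of finite sequences of natural numbers such that $\{e:\mathcal T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete \cite[Chapter 16]{R}.
\item[(F4)] A \emph{two-counter program} has instructions of three kinds: add one to a counter; test a counter for zero, subtracting one if it is positive; halt. From a Turing machine with blank input one can compute such a program which, started with zero counters, simulates the machine step by step \cite[Chapter 14]{Mi}.
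\end{itemize}

\section{Convergence Sets of the Nonsmooth Steepest Descent Method}
We first define the sets to be described and the systems to be embedded in the algorithm.

\medskip
\noindent{\bf Definition 3.1.} A continuous convex function $f$ with bounded level sets is \emph{solvable} if every run satisfies $f(x_n)\to\min f$. The \emph{convergence set} of a family $\{f_p:p\in[0,1]\}$ is $\{p:f_p\text{ is solvable}\}$.

\medskip
\noindent{\bf Definition 3.2.} A \emph{machine} with $s$ registers has finitely many states and finitely many \emph{rules} $(q,U,A,q')$. Here $q,q'$ are states, $U\subset\R^s$ is a bounded open box, and $A:\R^s\to\R^s$ is an affine map whose coefficients are affine in $p\in[0,1]$. The boxes do not depend on $p$, and the boxes of two rules with the same $q$ have disjoint closures. The rule moves each configuration $(q,z)$ with $z\in U$ to $(q',Az)$. A configuration is \emph{immortal at $p$} if it can be moved infinitely many times.

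\medskip
Fix a machine with $s$ registers, and put
$$
m:=s+3,\qquad \eta:=1/100.
$$
All the constructions in Propositions \ref{lift}--\ref{coer} are effective, and they produce rational coefficients when the machine is rational. The first one replaces the machine by a map with convex components. A vector $W\in\R^m$ is called \emph{decreasing} if $W_1>\dots>W_m$.

\begin{pro}\label{lift}
There are maps $\Phi=\Phi_p:\R^m\to\R^m$ with the following properties.

{\rm (a)} Each component of $\Phi$ is a maximum of finitely many linear forms whose coefficients are affine in $p$. Each form has coefficient sum $0$, a positive first coefficient, and $\ell_1$-norm at most $\eta$.

{\rm (b)} If $\Phi^j(W)$ is decreasing for some $W$ and all $j\ge0$, then some configuration is immortal at $p$.

{\rm (c)} If some configuration is immortal at $p$, then there is $W$ such that the entries of $W,\Phi(W),\Phi^2(W),\dots$, read in this order, form a strictly decreasing positive sequence. If the immortal configurations have an interior point, then so does the set of such $W$.
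\end{pro}
\pf Number the states by positive integers. Choose $K$ such that all boxes and their images lie in $(-K,K)^s$ for all $p$. Represent $(q,z)$ by $z+K\mathbf 1+3Kq\,e_1$, where $\mathbf 1=(1,\dots,1)$. We may thus assume that there is one state and that the boxes $U_j=\prod_i(l_{ji},r_{ji})$ lie in $(0,\infty)^s$. Let $A_j$ be the corresponding maps.

For $(u,z)\in\R\times\R^s$, let $\hat A_j(u,z)$ be the linear map that equals $uA_j(z/u)$ for $u>0$, and put
$$
\chi_j(u,z):=\min_i\min\{z_i-l_{ji}u,\ r_{ji}u-z_i\}.
$$
Define $T:\R^{m-1}\to\R^{m-1}$, with componentwise maxima, by
$$
T(u,z,\gamma):=\Big(u,\ \max_j\big\{\hat A_j(u,z)+M\min\{\chi_j(u,z),0\}\mathbf 1\big\},\ \max_j\chi_j(u,z)\Big).
$$
For $u>0$, the last component is positive exactly when $z/u$ lies in some $U_j$. In that case $\chi_{j'}\le-\delta u$ for $j'\ne j$, where $\delta>0$ is the least sup-norm distance between two boxes. For a large constant $M$, independent of $p$, the middle component is then $uA_j(z/u)$. Hence
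\begin{equation}\label{orth}
T^j(u,z,\gamma)\in(0,\infty)^{m-1}\ \text{for all }j\ge0\iff u,\gamma>0\text{ and }z/u\text{ is immortal}.
\end{equation}

Call a function \emph{max-linear} if it is a maximum of finitely many linear forms with coefficients affine in $p$. Differences of max-linear functions are closed under linear combinations, maxima and minima, because
$$
\max\{h_1-k_1,h_2-k_2\}=\max\{h_1+k_2,h_2+k_1\}-(k_1+k_2).
$$
So the functions $P_i:=T_i+\dots+T_{m-1}$ and $P_m:=0$ are such differences. Adding up the subtracted terms gives a max-linear $h$ for which every $P_i+h$ is max-linear. Let $L\ge1$ bound the absolute values of all coefficients of these functions for $p\in[0,1]$. Put $\lambda:=\eta/(6Lm)$, $(DW)_i:=W_i-W_{i+1}$, and
$$
\Phi_i(W):=\lambda\big[(P_i+h)(DW)+2L(W_1-W_m)\big].
$$
Each form of $\Phi_i$ is $\lambda\sum_lc_l(W_l-W_{l+1})$ with $c_l\in[L,3L]$, which proves (a). Moreover $D\Phi=\lambda TD$, so $D\Phi^j(W)=\lambda^jT^j(DW)$. Now (b) follows from \eqref{orth}.

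For (c), take $W$ such that $DW$ satisfies \eqref{orth} and $W_1<3W_m$. The second condition is met by adding a constant to all entries. Then every $W^j:=\Phi^j(W)$ is decreasing. The entries of $W^{j+1}$ lie between $\lambda L(W^j_1-W^j_m)$ and three times this number. Thus all entries are positive and $W^j_1\le3W^j_m$ for every $j$. Finally, $W_1^{j+1}\le\eta W^j_1\le3\eta W^j_m<W^j_m$. If the immortal configurations have an interior point, these conditions hold on an open set of $W$.\epf

We now define the auxiliary function. Put $N:=2m$ and $d:=N+2=2s+8$. Write $x=(\xi_1,\dots,\xi_N,y,t)\in\R^d$, with orthonormal basis $e_1,\dots,e_N,e_y,e_t$, and read the indices $1,\dots,N$ cyclically. Put
$$
w_k:=\xi_k-y,\qquad w':=(w_1,\dots,w_m),\qquad w'':=(w_{m+1},\dots,w_N),
$$
$$
\Psi_k(x):=\Phi_k(w''),\qquad \Psi_{m+k}(x):=\Phi_k(w')\qquad(1\le k\le m),
$$
and
\begin{equation}\label{F}
F(x)=F_p(x):=t+\max_{1\le k\le N}\Big\{\xi_k+(1+\eta)\max\{0,\ \Psi_{k-1}(x)-w_{k-1}\}\Big\}.
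\end{equation}
This function is convex, polyhedral and positively homogeneous. Its pieces are the vectors $g_k:=e_t+e_k$ and the members of the sets
$$
\B_k:=\{g_k+(1+\eta)(\phi-e_{k-1}+e_y):\ \phi\text{ is a linear form of }\Psi_{k-1}\}.
$$
By Proposition \ref{lift}(a), each form $\phi$ of $\Psi_{k-1}$ is orthogonal to $e_{k-1},e_y,e_t$ and satisfies $\|\phi\|\le\eta$. Also $\ip{\phi}{e_k}\ge0$, since $\xi_k$ is either absent from $\Psi_{k-1}$ or is its first argument. Therefore
\begin{equation}\label{signs}
\ip{b}{g_{k-1}}=-\eta,\qquad \ip{b-g_k}{g_k}\ge0\qquad(b\in\B_k).
\end{equation}
Every subgradient of $F$ has $e_t$-component $1$, and so has norm at least $1$.

We say that $x$ is \emph{in phase $k$} if $g_k\in S(x)\subset\{g_k\}\cup\B_k$. By \eqref{signs}, the least-norm subgradient at such a point is $g_k$. The next proposition identifies all points from which a run can continue.

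\begin{pro}\label{face}
Let $v$ be the least-norm element of $\partial F(x)$, and let $a$ be any piece of $F$. Then $\ip{a}{v}\ge\eta$, except in the following two cases, in which $\ip{a}{v}=-\eta$:

{\rm (I)} $x$ is in phase $k$ and $a\in\B_{k+1}$;

{\rm (II)} $S(x)\subset\B_k$ and $a=g_{k-1}$.
\end{pro}
\pf Give each piece an integer \emph{model}. The model of $g_k$ is $g_k$, and the model of each member of $\B_k$ is $b_k:=e_t+e_y+e_k-e_{k-1}$. A piece is within $3\eta$ of its model, and
\begin{equation}\label{gram}
\begin{gathered}
\ip{g_k}{g_l}=1+\delta_{k,l},\qquad \ip{b_k}{g_l}=1+\delta_{k,l}-\delta_{k-1,l},\\
\ip{b_k}{b_l}=2+2\delta_{k,l}-\delta_{k-1,l}-\delta_{k+1,l}.
\end{gathered}
\end{equation}
Models have norm at most $2$ and mutual distance at most $\sqrt6$. So all norms and mutual distances of pieces and models are at most $3$, and passing from pieces to models changes an inner product by at most $13\eta$.

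Call $g_{k-1}$ and a member of $\B_k$ \emph{partners}. Partners have inner product $-\eta$. By \eqref{gram}, all other pairs of pieces have inner product at least $1/2$.

Suppose that $\ip{a}{v}<\eta$. Write $v$ as a convex combination of $S(x)$, and let $\theta$ be the total weight of the pieces that are not partners of $a$. Then $\eta>\theta/2-\eta$, so $\theta<4\eta$. All partners of $a$ have the same model $c$, and hence $\|v-c\|\le3\eta+3\theta\le15\eta$.

Let $\zeta\in S(x)$ have model $\bar\zeta$. Since $v$ has least norm, $\ip{\zeta-v}{v}\ge0$, and thus
$$
\ip{\bar\zeta-c}{c}=\ip{\zeta-v}{v}+\ip{\zeta-v}{c-v}+\ip{\bar\zeta-\zeta+v-c}{c}\ge-45\eta-36\eta>-1.
$$
The left side is an integer, so $\ip{\bar\zeta}{c}\ge\|c\|^2$.

If $a\in\B_{k+1}$, then $c=g_k$, and \eqref{gram} gives $\bar\zeta\in\{g_k,b_k\}$. Also $g_k\in S(x)$ because $\theta<1$. This is (I). If $a=g_{k-1}$, then $c=b_k$, and \eqref{gram} gives $\bar\zeta=b_k$. This is (II). In both cases \eqref{signs} gives $\ip{a}{v}=-\eta$.\epf

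\begin{pro}\label{runs}
{\rm (a)} If $F_p$ has an infinite run, then some configuration is immortal at $p$.

{\rm (b)} If some configuration is immortal at $p$, then $F_p$ has an infinite run in $B(e_t,1/10)$ with $\sum\tau_n<\infty$. If the immortal configurations have an interior point, then such runs start from all points of a nonempty open set.
\end{pro}
\pf (a) Let $\{x_n\}$ be infinite. Each line search has a solution, so some piece satisfies $\ip{a}{v_n}\le0$. By Proposition \ref{face}, each $x_n$ is either in a phase or has $S(x_n)\subset\B_k$ for some $k$. We apply Proposition \ref{poly}(a) to both cases.

If $S(x_n)\subset\B_k$, then $g_{k-1}\in S(x_{n+1})$, so $x_{n+1}$ is in a phase. If $x_n$ is in phase $k$, then $S(x_{n+1})$ contains a member of $\B_{k+1}$ and a piece outside $\B_{k+1}$. So $x_{n+1}$ is in phase $k+1$. Both $g_{k+1}$ and a member of $\B_{k+1}$ are active there, which means that $w_k(x_{n+1})=\Psi_k(x_{n+1})$. The step along $-g_k$ changes only $t$ and $\xi_k$, and $\Psi_k$ depends on neither. Thus the step replaces $w_k$ by $\Psi_k(x_n)$ and leaves the other $w_l$ unchanged.

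From $n=1$ on, the run therefore passes cyclically through the phases. Let $W$ be the value of $w''$ at an iterate in phase $1$. The following steps overwrite $w'$ by $\Phi(W)$, then $w''$ by $\Phi^2(W)$, and so on. In phase $k$ we have $w_k>w_{k+1}$, since $g_k$ is active and $g_{k+1}$ is not. For $k\ne m,N$, these are consecutive entries of the block being overwritten, and neither has been changed yet. Hence every $\Phi^j(W)$ is decreasing, and Proposition \ref{lift}(b) applies.

(b) Call $x$ \emph{ordered at $k$} if
$$
w_k>w_{k+1}>\dots>w_{k-1}>0\quad\text{and}\quad\Psi_{k-1}(x)\le w_{k-1}.
$$
Such a point is in phase $k$. Indeed, for $l\ne k$ we have $w_l<w_k$ and $w_l<w_{l-1}$, so
$$
w_l+(1+\eta)(\Psi_{l-1}(x)-w_{l-1})<(1+\eta)\Psi_{l-1}(x)\le(1+\eta)\eta w_k<w_k.
$$
Suppose in addition that $0<\Psi_k(x)<w_{k-1}$. Then $x':=x-(w_k-\Psi_k(x))g_k$ is ordered at $k+1$, and both $g_{k+1}$ and a member of $\B_{k+1}$ are active at $x'$. By Proposition \ref{poly}(a), $x'$ is the successor of $x$.

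Take $W$ from Proposition \ref{lift}(c). Choose a decreasing $V$ with $V_m>W_1$ and $\Phi_m(V)<W_m$. A nearly constant $V$ will do, since $\Phi$ vanishes on constant vectors. A point $x_0$ with $w'=V$ and $w''=W$ is ordered at $1$. By induction its run is infinite, and it successively writes the entries of $\Phi(W),\Phi^2(W),\dots$.

Each $\tau_n$ is the decrease of one coordinate $w_k$, and these stay positive. So $\sum\tau_n\le\sum_kw_k(x_0)$. The conditions on $(V,W)$ are invariant under positive scaling, and $y,t$ are free. We may thus assume that $\sum_kw_k(x_0)<1/40$ and $\|x_0-e_t\|<1/20$. Then the run stays in $B(e_t,1/10)$. The conditions imposed on $V,y,t$ are open, which gives the last assertion.\epf

Next we make the function coercive without creating new ways to jam. Fix a finite set $Q$ of rational vectors in the unit ball of $\R^d$ such that $\max_{\omega\in Q}\ip{\omega}{x}\ge\frac{199}{200}\|x\|$ for all $x$. Put
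\begin{equation}\label{fp}
f_p(x):=\max\Big\{F_p(x),\ \tfrac12\max_{\omega\in Q}\ip{\omega}{x}\Big\}\qquad(x\in\R^d).
\end{equation}
If $H\supset\R^d$, extend $F_p$ to $H$ by orthogonal projection. With $\mu:=10^{-4}$, put
\begin{equation}\label{hatf}
G(x):=\max\{F_p(x),\tfrac12\|x\|\},\qquad \hat f_p(x):=\tfrac12G(x)^2+\tfrac\mu2\|x\|^2\qquad(x\in H).
\end{equation}
Both $f_p$ and $\hat f_p$ have the unique minimizer $0$, and $\hat f_p$ is strongly convex.

\begin{pro}\label{coer}
Each of the functions $f_p$ and $\hat f_p$ is solvable if and only if no configuration is immortal at $p$. If the immortal configurations have an interior point, then the algorithm fails to minimize $f_p$ from all points of a nonempty open set.
\end{pro}
\pf On $B(e_t,1/10)$ we have $F>4/5>\frac12\|x\|$. So the runs in Proposition \ref{runs}(b) are runs of $f_p$, and they fail to minimize it.

Conversely, let a run of $f_p$ fail. By Proposition \ref{poly}(b) it converges to some $\bar x\ne0$. Put $\hat x:=\bar x/\|\bar x\|$ and $\rho:=f_p(\hat x)\ge199/400$. For large $n$, every piece $a$ active at $x_n$ is active at $\bar x$, and so satisfies $\ip{a}{\hat x}=\rho$. Suppose that a piece $\omega/2$ is active at such an $x_n$. Then $\|v_n\|\le1/2$ and $\ip{v_n}{\hat x}=\rho$, whence
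$$
\|v_n-\rho\hat x\|^2\le1/4-\rho^2\le1/400.
$$
Every piece $a$ active at $x_{n+1}$ now satisfies $\ip{a}{v_n}\ge\rho^2-3/20>0$. This contradicts Proposition \ref{poly}(a). Hence a tail of the run is an infinite run of $F$, and Proposition \ref{runs}(a) applies.

We turn to $\hat f_p$. For $x\ne0$ put $r(x):=\mu x/G(x)$, so that $\|r(x)\|\le2\mu$ and
$$
\partial\hat f_p(x)=G(x)\big(\partial G(x)+r(x)\big).
$$
All $a\in\partial G(x)$ satisfy $\ip{a}{x}=G(x)$, by homogeneity. So the least-norm element of $\partial\hat f_p(x)$ is $G(x)(v+r(x))$, where $v$ is the least-norm element of $\partial G(x)$. If $F(x)\le\frac12\|x\|$, then $v=x/(2\|x\|)$, and the successor of $x$ is $0$.

Now let $F>\frac12\|\cdot\|$ at both $x$ and $x'=x-\nu(v+r(x))$, where $\nu>0$. The one-sided derivatives of $\hat f_p$ along the ray at $x'$ are the least and the greatest of the numbers
$$
-G(x')\ip{a+r(x')}{v+r(x)},\qquad a\in S(x'),
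$$
where $S$ refers to $F$. The inner product differs from $\ip{a}{v}$ by at most $13\mu<\eta$, while $|\ip{a}{v}|\ge\eta$ by Proposition \ref{face}. Hence
\begin{equation}\label{succ}
x'\text{ is the $\hat f_p$-successor of }x\iff\ip{\cdot}{v}\text{ takes both signs on }S(x').
\end{equation}
If $x'$ is the successor, then $\frac18\|x'\|^2\le\hat f_p(x)\le G(x)^2$. Thus $\|x-x'\|\le5G(x)$ and $\nu\le10G(x)$. So $x'=\theta x-\nu v$ with $\theta:=1-\nu\mu/G(x)>0$. Since $S(x'/\theta)=S(x')$, the point $x'/\theta$ is the $F$-successor of $x$. A run of $\hat f_p$ that never reaches $0$ therefore becomes an infinite run of $F$ after its terms are rescaled. We project it onto $\R^d$ and apply Proposition \ref{runs}(a).

Finally, let $\{x_n\}$ be a run from Proposition \ref{runs}(b). Put $\theta_0:=1$ and $\theta_{n+1}:=\theta_n/(1+\mu\tau_n/G(x_n))$. Then
$$
\theta_{n+1}x_{n+1}=\theta_nx_n-\theta_{n+1}\tau_n\big(v_n+r(x_n)\big).
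$$
By \eqref{succ}, $\{\theta_nx_n\}$ is a run of $\hat f_p$. Since $\sum\tau_n<\infty$, we have $\inf\theta_n>0$, and this run stays away from $0$.\epf

It remains to build suitable machines. For a binary word $\varepsilon=\varepsilon_1\dots\varepsilon_n$ of length $|\varepsilon|=n\ge0$, let $I_\varepsilon$ be the closed interval of length $2^{-n}$ with left endpoint $\sum_k\varepsilon_k2^{-k}$. An \emph{edge} is a triple $(j,\varepsilon,j')$ with $j,j'\in\N$. A \emph{path} is an infinite sequence of edges $(j_i,\varepsilon^i,j_{i+1})$.

We use a separator $\#$ and six symbols that act on a real number $c$:
$$
\begin{array}{lll}
\mathsf 0:\ c\mapsto2c,\quad&\mathsf 1:\ c\mapsto2c-1,\quad&\mathsf P:\ c\mapsto p,\\
\mathsf U:\ c\mapsto1,&\mathsf R:\ c\mapsto c/4,&\mathsf N:\ c\mapsto c.
\end{array}
$$
The \emph{code} of the edge $(j,\varepsilon,j')$ is the word $\mathsf 0^{2j}\,\mathsf{11}\,\mathsf P\,\varepsilon\,\mathsf U\,\mathsf R^{j'}$, executed from left to right.

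A \emph{generator} is a machine independent of $p$, with an immortal initial configuration and with one of these seven symbols attached to each rule. Its \emph{tape} is the sequence of symbols met from the initial configuration. It \emph{lists} a set $E$ of edges if the words between consecutive separators on the tape, with all letters $\mathsf N$ deleted, are exactly the codes of the members of $E$.

\begin{pro}\label{graph}
From a generator with $l$ registers that lists $E$, one can construct a machine with $l+2$ registers such that, for each $p\in[0,1]$:

{\rm (a)} if $E$ contains a path with $p\in I_{\varepsilon^i}$ for all $i$, then some configuration is immortal at $p$;

{\rm (b)} if some configuration is immortal at $p$, then $E$ contains a path with ${\rm dist}(p,I_{\varepsilon^i})\le2^{-|\varepsilon^i|}$ for all $i$.
\end{pro}
\pf Add registers $c$ and $\beta$ to the generator, and two modes called \emph{skip} and \emph{execute}. Every rule requires that $c\in(-1,2)$ and that some rule of the generator applies. The symbol of that rule is the \emph{current symbol}. A move is a \emph{wait} if $\beta\in(0,1/4)$, and then $\beta\mapsto4\beta$. It is a \emph{signal} if $\beta\in(1/2,1)$, and then $\beta\mapsto2\beta-1$. The rules are as follows.
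\begin{itemize}
\item Wait, skip mode: advance the generator.
\item Signal, skip mode: if the current symbol is $\#$, advance the generator and enter execute mode.
\item Wait, execute mode: if the current symbol is not $\#$, apply it to $c$ and advance the generator.
\item Signal, execute mode: if the current symbol is $\#$, reset the generator to its initial configuration and enter skip mode.
\end{itemize}
The boxes are products, and they have disjoint closures in each state.

(a) Given the path, choose $n_1,n_2,\dots$ such that, in the $i$th round, $n_{2i-1}$ waits reach the separator before the code of the $i$th edge and $n_{2i}\ge1$ waits execute that code. Let $\beta$ have the binary expansion $0.(00)^{n_1}1(00)^{n_2}1\dots$. It has infinitely many zeros and ones, so it produces exactly these waits and signals. Start in skip mode, with the generator in its initial configuration and $c=4^{-j}$, where $j$ is the first vertex of the path. Each code takes $c$ from $4^{-j_i}$ to $4^{-j_{i+1}}$ through values in $[0,1]$. So this configuration is immortal.

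(b) A positive $\beta$ allows only finitely many consecutive waits. An immortal configuration therefore produces infinitely many signals, and so infinitely many resets. Between two resets exactly one code of an edge in $E$ is executed, and it leaves $c=4^{-k}$, where $k$ is the end of that edge.

Let the next edge be $(j,\varepsilon,j')$. If $k<j$, the letters $\mathsf 0^{2j}$ bring $c$ to $2$. If $k>j$, they bring $c$ to at most $1/4$, and $\mathsf{11}$ then brings it to at most $-2$. In both cases no further rule applies. Hence $k=j$, and the executed edges form a path. After $\mathsf P\varepsilon$ we have $c=2^{|\varepsilon|}(p-\min I_\varepsilon)$. This number lies in $(-1,2)$, which gives the distance bound.\epf

We can now describe all convergence sets.

\begin{them}\label{main}
Let $H$ be a Hilbert space of dimension at least $14$. For a set $C\subset[0,1]$ the following are equivalent.

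{\rm (i)} $C$ is coanalytic.

{\rm (ii)} There are finitely many $a_i,a_i'\in\R^{14}$ such that the functions
$$
x\mapsto\max_i\ip{a_i+pa_i'}{x},\qquad p\in[0,1],
$$
are positive away from the origin and have convergence set $C$.

{\rm (iii)} There are finitely many $a_i,a_i'\in H$ such that the strongly convex functions
$$
x\mapsto\tfrac12\max\Big\{\tfrac12\|x\|,\ \max_i\ip{a_i+pa_i'}{x}\Big\}^2+\tfrac\mu2\|x\|^2,\qquad p\in[0,1],
$$
have convergence set $C$.

{\rm (iv)} $C$ is the convergence set of a family of convex functions $f_p$ with bounded level sets on a Euclidean space, where $(p,x)\mapsto f_p(x)$ is semialgebraic.
\end{them}
\pf Clearly (ii) implies (iv). In (iii), let $X$ be the span of the vectors $a_i,a_i'$. Each run lies in $X+\R x_0$, and the functions are invariant under isometries that fix $X$ pointwise. We may thus restrict them to one subspace of dimension at most $\dim X+1$. So (iii) implies (iv).

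Assume (iv). By (F1), the successor map and the function $p\mapsto\min f_p$ are semialgebraic. Hence the pairs $(p,x_0)$ with $\lim f_p(x_n)>\min f_p$ form a Borel set. Its projection is $[0,1]\setminus C$, and (i) follows from (F2).

Assume (i). If $C=[0,1]$, let $E$ be empty. Otherwise write $[0,1]\setminus C=\varphi(\N^\N)$ with $\varphi$ continuous. Number the finite sequences $\sigma$ of natural numbers bijectively by $j(\sigma)\in\N$, and let $[\sigma]\subset\N^\N$ be the set of infinite extensions of $\sigma$. Let $E$ consist of all edges $(j(\sigma),\varepsilon,j(\sigma'))$ such that $\sigma'$ extends $\sigma$ by one term, $|\varepsilon|=|\sigma|$, and $I_\varepsilon$ meets $\varphi([\sigma])$.

If $p=\varphi(\pi)$, then the initial segments of $\pi$ give a path with $p\in I_{\varepsilon^i}$ for all $i$. Conversely, a path as in Proposition \ref{graph}(b) follows the initial segments $\pi|n$ of some $\pi\in\N^\N$, from some $n$ on. It satisfies ${\rm dist}(p,\varphi([\pi|n]))\le2^{1-n}$. By continuity, $p=\varphi(\pi)$.

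The set $E$ is countable, and a generator with one register lists it. To see this, write a tape that lists $E$, replace the seven symbols by the digits $1,3,\dots,13$, and take the number with this base-$16$ expansion as the initial value. For each such digit $k$, use the rule $z\mapsto16z-k$ on the box $(k/16,(k+1)/16)$. All tails of the expansion lie in $[1/15,13/15]$, so the generator reproduces the tape.

Proposition \ref{graph} now gives a machine with $s=3$ registers that has an immortal configuration at $p$ exactly when $p\notin C$. Here $d=2s+8=14$. By Proposition \ref{coer}, the families \eqref{fp} and \eqref{hatf} satisfy (ii) and (iii).\epf

\noindent{\bf Remark 3.1.} (i) By (F2) and Theorem \ref{main}, for some $k$ the tuples $(a_1,\dots,a_k)\in(\R^{14})^k$ for which $\max_i\ip{a_i}{\cdot}$ is solvable do not form a Borel set. By (F1), first-order conditions on the coefficients define Borel sets, and so do their countable Boolean combinations. This covers inequalities between subgradients, growth conditions, contraction over some finite number of steps, and the existence of a semialgebraic Lyapunov function with a prescribed rate of decrease. No combination of such conditions is both necessary and sufficient for solvability.

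(ii) The examples are well conditioned. They satisfy $0.49\|x\|\le f_p(x)\le3\|x\|$ and $\frac18\|x\|^2\le\hat f_p(x)\le5\|x\|^2$. Being convex, they are uniformly prox-regular. Moreover, $\hat f_p$ is a maximum of finitely many strongly convex functions with Lipschitzian gradients, each of which is covered by \cite{WH}.

\medskip
\noindent{\bf Example 3.1.} There is an affine family of coercive convex polyhedral functions on $\R^{14}$ that Algorithm NSDM minimizes from every starting point exactly when $p$ is rational. There is another for which this happens exactly when $p$ is transcendental. Both sets are Borel, so Theorem \ref{main} applies.

\medskip
The proof above stores $C$ in a real coefficient. The next two theorems show that rational data are no easier. An \emph{instance} is a finite list of vectors $a_i\in\mathbb Q^{16}$ such that $f=\max_i\ip{a_i}{\cdot}$ is positive away from the origin.

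We first represent a two-counter program by a machine with two registers. Its states are the instructions, and a counter value $n$ is stored as $\frac34\,4^{-n}$. Addition is the map $z\mapsto z/4$ on $(0,1)$. A test consists of the map $z\mapsto4z$ on $(0,1/4)$ and the identity on $(1/2,1)$. The other register is left unchanged and must lie in $(0,1)$. A halting instruction has no rule.

\begin{them}\label{eff}
The set of solvable instances is $\Pi^1_1$-complete. In particular, it is not arithmetical, and neither it nor its complement is computably enumerable.
\end{them}
\pf By (F1), the inequality $f(x_n)<1/k$ is a rational semialgebraic condition on $x_0$ that can be computed from $n$, $k$ and the instance. So ``$f(x_n)\to0$ for every $x_0$'' is a $\Pi^1_1$ statement.

For hardness, take $\mathcal T_e$ from (F3) and a computable numbering $j(\sigma)$. Let $E$ consist of the edges $(j(\sigma),\emptyset,j(\sigma'))$ such that $\sigma'\in\mathcal T_e$ extends $\sigma$ by one term. Then $E$ contains a path exactly when $\mathcal T_e$ has an infinite branch.

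A Turing machine that never halts can print $\#$ and then the codes of these edges, each followed by $\#$. Simulate it by a two-counter program, using (F4). Attach the printed symbols to the instructions that complete the printing steps, and attach $\mathsf N$ to all other instructions. This gives a rational generator with two registers that lists $E$. Apply Propositions \ref{graph} and \ref{coer} with $s=4$ and $p=0$. We obtain, computably in $e$, an instance that is solvable exactly when $\mathcal T_e$ has no infinite branch.\epf

The failing starting points in these constructions may form a null set. Ignoring null sets does not make the problem decidable.

\begin{them}\label{open}
From a Turing machine with blank input one can compute an instance with the following property. If the machine halts, the algorithm minimizes $f$ from every starting point. If it does not halt, the algorithm fails from all points of a nonempty open set.
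\end{them}
\pf Take the two-counter program from (F4), represented as above, and add registers $\beta,\beta'\in(0,1)$. If $\beta\in(0,1/4)$, execute one instruction and replace $\beta$ by $4\beta$. If $\beta\in(1/2,1)$ and both counter registers lie in $(0,1)$, reset the program and replace $(\beta,\beta')$ by $(\beta',\beta'/4)$.

If the program does not halt, every configuration with $\beta,\beta'\in(1/2,1)$ and counter registers in $(0,1)$ is immortal. Indeed, after the $i$th reset it executes $i-1$ instructions and resets again. These configurations form an open set.

Suppose that the program halts. An immortal configuration would reset infinitely often, since $\beta>0$. Then $\beta'\to0$, so arbitrarily many instructions would be executed after a reset. This is impossible. Proposition \ref{coer} with $s=4$ completes the proof.\epf

We close with the plane, where every failure is self-similar and a finite criterion exists.

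\begin{them}\label{plane}
Let $f$ be a maximum of $k$ affine functions on $\R^2$, with bounded level sets. Then $f$ is not solvable if and only if there are a point $\bar x$ with $f(\bar x)>\min f$, a number $\rho\in(0,1)$, and a finite run $x_0,\dots,x_n$ with $1\le n\le k^2$ such that
$$
S(x_i)\subset S(\bar x)\quad(0\le i\le n),\qquad x_n-\bar x=\rho(x_0-\bar x).
$$
Thus solvability is a semialgebraic condition on the coefficients, and it is decidable for rational data.
\end{them}
\pf Suppose that such data exist. Since $S(x_i)\subset S(\bar x)$, the active set at $\bar x+\theta(x_i-\bar x)$ is $S(x_i)$ for every $\theta\in(0,1]$. By Proposition \ref{poly}(a), the run continues through copies of $x_0,\dots,x_n$ contracted about $\bar x$ by $\rho,\rho^2,\dots$. It converges to $\bar x$, so $f$ is not solvable.

Conversely, let a run fail. By Proposition \ref{poly}(b) it converges to some $\bar x$ with $f(\bar x)>\min f$, and its values decrease strictly. For large $n$, the set $S(x_n)$ is contained in $S(\bar x)$, and by Proposition \ref{poly}(a) it contains pieces with gradients $a\ne a'$. Then $x_n-\bar x$ is nonzero and orthogonal to $a-a'$. So it lies on one of at most $k(k-1)$ rays.

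Among $k^2+1$ consecutive late iterates, two lie on the same ray from $\bar x$. At these points $f(x)-f(\bar x)=\max_{a\in S(\bar x)}\ip{a}{x-\bar x}$, and this quantity is positive and smaller at the later one. Their ratio is therefore some $\rho\in(0,1)$. Renumbering gives the required finite run. The last assertion follows from (F1).\epf

\section{Concluding Remarks}
Differentiability guarantees that steepest descent with exact line search minimizes a coercive convex function on a Euclidean space. We have shown that this guarantee cannot be extended to a necessary and sufficient Borel condition, even among polyhedral or strongly convex functions. The convergence sets of one-parameter families are exactly the coanalytic sets, and the decision problem for rational polyhedral functions is $\Pi^1_1$-complete.

Two questions remain open. Solvability of polyhedral functions is semialgebraic in dimension $2$ and is not Borel in dimension $14$, and we do not know where the change occurs. Our proofs also rely on exact line search and on the least-norm subgradient. They do not determine the convergence sets for Armijo--Wolfe line searches or for other choices of subgradient.

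\end{document}
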